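# Differential Privacy in the Shuffle Model with Fixed Blocks: Sharp Amplification Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuffling lets $m$ locally private users take part in order $m$ epochs on a constant privacy budget. The shuffled SGD of Chen, Cao and Ge applies this idea to $m$ blocks of $b$ records. The blocks are formed once and reordered in every epoch, and the noise gives $\epsilon_0$-differential privacy (DP) to one record. However, amplification theorems require privacy for the whole shuffled item. We ask how large the blocks can be and find two sharp thresholds. First, Rényi DP lasts for polynomially many epochs only up to $b=\log m/\epsilon_0$, even when the blocks are random and secret. Second, for such blocks approximate DP lasts for polynomially many adaptive epochs up to $b=\log m/c_1$, where $c_1$ is explicit and close to $\epsilon_0^2/8$ for small $\epsilon_0$. Above either threshold, the corresponding guarantee fails within $O(\log^2m)$ epochs. We also determine the exact exponent of the number of private epochs for non-adaptive randomizers.

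**Keywords:** Rényi Differential Privacy, Shuffle Model, Privacy Amplification, Random Partitions

## 1. Introduction

In the shuffle model, $m$ items are passed in a secret random order to randomizers satisfying $\epsilon_0$-local DP (LDP). The Rényi DP (RDP) cost of one epoch is then of order $1/m$ [2, 3, 4, 5].

Chen, Cao and Ge [1, Algorithm 1] use this in noisy SGD. They split $n=mb$ records into $m$ blocks, permute the same blocks in each of $T$ epochs, and calibrate the noise to one record. Their Theorem 3 states an approximate RDP bound of $2\lambda Te^{\epsilon_0}/(m-1)$, which does not depend on $b$.

However, a step is only $b\epsilon_0$-LDP as a function of its block. The other records in a block form a fingerprint that may undo every later shuffle. Drawing the blocks secretly is a natural remedy, but an adaptive adversary can try to learn the fingerprints and use each one to find more. How large can secret blocks be before reshuffling stops protecting them?

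In this work, we answer this question with exact constants. Our main result is that approximate DP survives well beyond the range covered by group privacy, against all adaptive randomizers, up to a threshold at which a non-adaptive attack succeeds. Table 1 summarizes the results.

| Method | Guarantee | Private for at least | Fails within | Critical $\beta$ |
|---|---|---|---|---|
| Chen et al. [1] (claimed) | RDP | $m$ | – | none |
| Group privacy with [3] | RDP | $m^{1-\beta\epsilon_0}$ | – | $\ge1/\epsilon_0$ |
| This work | RDP | $m^{1-\beta\epsilon_0}$ | $m^{(1-\beta\epsilon_0)_+}$ | $1/\epsilon_0$ |
| This work, adaptive | $(\epsilon,\delta)$-DP | $m^{E_-(\beta)}$ | $m^{E_+(\beta)}$ | $1/c_1$ |
| This work, non-adaptive | $(\epsilon,\delta)$-DP | $m^{E_+(\beta)}$ | $m^{E_+(\beta)}$ | $1/c_1$ |

*Table 1. Numbers of epochs, up to factors $m^{o(1)}$, for secret blocks of size $b=\beta\log m$. The quantities $c_1$ and $E_\pm$ are defined in Section 3.2.*

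## 2. Preliminaries and Notations

Logarithms are natural, $m\ge2$, and $\epsilon_0>0$ is fixed. The symbol $\lesssim$ hides constants depending only on $\epsilon_0$ and, in RDP statements, on $\lambda$. The proofs of Theorems 1–3 are in the appendix.

**Definition 1 (DP and RDP).** Let $P,Q$ range over the output laws of a mechanism on datasets that differ by replacing one record. The mechanism is $(\epsilon,\delta)$-DP if $P(S)\le e^\epsilon Q(S)+\delta$ for all events $S$. It is $(\lambda,\epsilon)$-RDP [6] if
$$D^\lambda(P\|Q)=\frac1{\lambda-1}\log\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^\lambda\le\epsilon .$$
We write $D^1=\mathrm{KL}$. Note that $(0,\delta)$-DP means $\mathrm{TV}(P,Q)\le\delta$.

**Definition 2 (Block-shuffled process).** Let $\Pi$ be a partition of $[n]$ into $m$ blocks of size $b$. In each of $T$ epochs, the blocks are visited in a fresh, secret, uniformly random order. At each step, an $(\epsilon_0,0)$-DP randomizer is applied to the multiset of records in the current block. All outputs $Z_1,\dots,Z_{mT}$ are released.

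Each randomizer may depend on all earlier outputs. If none does, the process is *non-adaptive*. The split is *known* if $\Pi$ is fixed, and *secret* if $\Pi$ is drawn once, uniformly at random, and not released.

**Definition 3 (Lifetime).** The lifetime of a privacy guarantee is the least $T$ for which some block-shuffled process violates it.

We use a weak form of the clone reduction.

**Proposition 1 (Feldman et al. [3]).** *Consider one shuffled epoch of adaptive $\epsilon'$-LDP randomizers on $m$ items, and two inputs that differ in one item. Let $C\sim\mathrm{Bin}(m-1,e^{-\epsilon'})$ and $A\sim\mathrm{Bin}(C,1/2)$. The two output laws are obtained from $(A+1,C-A)$ and $(A,C-A+1)$ by a common randomized post-processing.*

## 3. Privacy Amplification by Shuffling Fixed Blocks

### 3.1 The RDP Bound for Fixed Blocks

**Theorem 1.** *Fix $\lambda>1$ and let $\rho=\min\{1,e^{b\epsilon_0}/m\}$. Let $\epsilon^*(\lambda)$ be the supremum of $D^\lambda(P\|Q)$ over block-shuffled processes and neighboring datasets. For all $m,b,T$,*
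$$\begin{aligned}
T\rho\lesssim\epsilon^*(\lambda)&\lesssim T\rho&&\text{for a known split},\\
T\rho\lesssim\epsilon^*(\lambda)+\log^2m,\qquad \epsilon^*(\lambda)&\lesssim T\rho&&\text{for a secret split}.
\end{aligned}$$
*The lower bounds are attained by the Laplace mechanism for sums in $\mathbb R^2$.*

Thus group privacy is tight for RDP, and hiding the split lengthens the lifetime by at most a factor $O(\log^2m)$.

### 3.2 The Approximate DP Bound for Fixed Blocks

The secret-split lower bound in Theorem 1 comes from rare partitions. Typical partitions are governed by a different constant. For $\alpha\ge1$, define
$$c_\alpha=\max_{0\le p\le1}D^\alpha\Big(\mathrm{Bern}\Big(\frac{pe^{\epsilon_0}}{1-p+pe^{\epsilon_0}}\Big)\,\Big\|\,\mathrm{Bern}(p)\Big).$$
This is continuous and nondecreasing in $\alpha$. With $w=e^{\epsilon_0}$, maximizing over $p$ gives
$$c_1=\frac{\epsilon_0}{w-1}-1-\log\frac{\epsilon_0}{w-1},\qquad 
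e^{(\alpha-1)c_\alpha}=\frac{w^\alpha-w}{(\alpha-1)(w-1)}\left(\frac{(\alpha-1)(w^\alpha-1)}{\alpha(w^\alpha-w)}\right)^{\alpha}.\tag{1}$$

**Theorem 2.** *Every block-shuffled process with a secret split is $(0,\delta)$-DP, where for all $\alpha>1$,*
$$\delta\lesssim\sqrt{b\log m}\;\Big[T\,\big(e^{bc_\alpha}/m\big)^{1-1/\alpha}\Big]^{1/4}.\tag{2}$$
*If the process is non-adaptive, then for all $1<\alpha\le2$,*
$$\delta\lesssim b\sqrt{\log m}\;\Big[T\,\big(e^{bc_\alpha}/m\big)^{\alpha-1}\Big]^{1/2}.\tag{3}$$

The proof discloses a block to an auxiliary observer as soon as its posterior probability is noticeably above its prior probability. The remaining blocks look random, so their outputs hide one another. An entropy count shows that few blocks are ever disclosed. This protects an average record, and a symmetry argument extends the protection to every record.

Define
$$E_-(\beta)=\sup_{\alpha\ge1}\frac{\alpha-1}{\alpha}(1-\beta c_\alpha),\qquad E_+(\beta)=\max_{1\le\alpha\le2}(\alpha-1)(1-\beta c_\alpha).$$
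Then $E_-\ge E_+/2$, and both exponents are positive exactly when $\beta c_1<1$.

**Theorem 3.** *Let $m\to\infty$ with $b/\log m\to\beta\in(0,\infty)$, and let the split be secret. There are a non-adaptive process and neighboring datasets for which $\mathrm{TV}(P,Q)\to1$ whenever $T\ge m^{E_+(\beta)+\eta}$ for a fixed $\eta>0$. If $\beta c_1>1$, then $O(\log^2m)$ epochs suffice.*

Theorems 1–3 give the two thresholds.

**Corollary 1.** *In the setting of Theorem 3, fix $\lambda>1$, $\epsilon>0$ and $0<\delta<1$.*

1. *The lifetime of $(\lambda,\epsilon)$-RDP is $m^{1-\beta\epsilon_0+o(1)}$ if $\beta<1/\epsilon_0$, and $O(\log^2m)$ if $\beta>1/\epsilon_0$.*
2. *The lifetime of $(\epsilon,\delta)$-DP lies between $m^{E_-(\beta)-o(1)}$ and $m^{E_+(\beta)+o(1)}$. It is polynomial in $m$ if $\beta<1/c_1$, and $O(\log^2m)$ if $\beta>1/c_1$.*
3. *Among non-adaptive processes, the lifetime of $(\epsilon,\delta)$-DP is $m^{E_+(\beta)+o(1)}$.*

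For example, let $\epsilon_0=1$ and $b\sim2\log m$. RDP fails within $O(\log^2m)$ epochs. Yet after $m^{1/4}$ epochs, every test still has polynomially small advantage.

### 3.3 Comparison with Existing Bounds

The bounds in [2, 3, 4, 5], and the recent sharp asymptotics in [7, 8], treat each shuffled item as one user's input. Treating a batch as one item is suggested in [3], and Lowy and Razaviyayn [9] combine shuffling with group privacy. The upper bound in Theorem 1 follows this known route. It gives nothing beyond $b=\log m/\epsilon_0$, and we know of no earlier bound that certifies polynomially many epochs there.

Chua et al. [10, 11] prove lower bounds when the entire permutation is either kept or redrawn. They observe that other records can reveal the target's location, and our construction for Theorem 1 adapts their opposing gradients. Annamalai et al. [12] audit batching followed by shuffling empirically. Our attack in Theorem 3 must also discover the target's companions.

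Several ingredients have precedents. The constant $c_1$ is the largest KL divergence of a bounded-range mechanism [13]. Lemma A.1 is a Rényi version of the information bound for independent records in [14]. The exponents $E_-$ and $E_+$ have the forms of Arimoto's strong converse exponent [15] and the channel resolvability exponent [16]. Our disclosure rule is modeled on density-restoring partitions [17]. The quantity $W$ in Lemma A.2 also appears in the study of permutation mixtures [18].

## 4. Application to Shuffled Noisy SGD

After rescaling, a step of [1, Algorithm 1] on a block $B$ reveals
$$\sum_{j\in B}g(\boldsymbol\theta,x_j)+\mathrm{Lap}(1)^{\otimes d},\qquad\|g\|_1\le\epsilon_0/2,\tag{4}$$
where $g$ is the rescaled clipped gradient. We regard all iterates as released, as the shuffling argument in [1] does. Put $c_{\rm Lap}=e^{-\epsilon_0/2}-1+\epsilon_0/2$.

**Theorem 4.** *The worst-case RDP of this algorithm satisfies the bounds of Theorem 1. Suppose the split is secret and $b/\log m\to\beta\in(0,\infty)$. If $\beta<1/c_1$, the algorithm is $(0,m^{-\Omega(1)})$-DP for $m^{\Omega(1)}$ epochs, for every loss. If $\beta>1/c_{\rm Lap}$, some linear loss gives $\mathrm{TV}(P,Q)\to1$ within $O(\log^2m)$ epochs.*

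*Proof.* The randomizer (4) is $\epsilon_0$-DP, so all our upper bounds apply. Linear losses realize any fixed vectors $g$, including those used for Theorem 1. For the last claim, give record $y$ the vector $(\epsilon_0/2)e_y$. This is the construction of Section A.3 with $P_0=\mathrm{Lap}(1)$ and $P_1$ its shift by $\epsilon_0/2$, for which $\mathrm{KL}(P_1\|P_0)=c_{\rm Lap}$. ∎

In particular, the bound of [1, Theorem 3] is false for the sequence of iterates, with either kind of split. For $b\ge\log m/\epsilon_0$ and $T=\lceil\log^3m\rceil$, that bound tends to zero while the worst-case divergence tends to infinity. The experiments in [1] use $n=60{,}000$, $m=100$ and $\epsilon_0\ge0.1$, which is beyond the RDP threshold.

| $\epsilon_0$ | $1/\epsilon_0$ | $1/c_1$ | $1/c_{\rm Lap}$ |
|---|---|---|---|
| 0.1 | 10 | 800 | 813 |
| 0.5 | 2 | 32.1 | 34.7 |
| 1 | 1 | 8.11 | 9.39 |
| 2 | 0.5 | 2.11 | 2.72 |

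*Table 2. Thresholds for $b/\log m$. The approximate DP threshold of Laplace SGD lies between the last two columns, which are both asymptotic to $8/\epsilon_0^2$ as $\epsilon_0\to0$.*

Drawing a new secret split in each epoch restores an RDP bound of order $T/m$. To see this, view the epoch as a random $m\times b$ array, and condition on the target's column and on the entries of all other columns. What remains is the case $b=1$.

## 5. Conclusion

Reshuffling secret fixed blocks protects polynomially many epochs up to block size $\log m/\epsilon_0$ under RDP, and up to $\log m/c_1$ under approximate DP. Both constants are exact.

Below the second threshold, we determine the adaptive lifetime exponent only within a factor of two. The $\delta$ in (2) is polynomially small but larger than $1/n$. Our lower bounds use all iterates and make no claim about the final model alone.

## A. Appendix

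We first collect the tools. Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

**Fact A.1.** $H^2\le\mathrm{KL}\le\chi^2$. If $p\le e^hq$, then $\mathrm{KL}(p\|q)\le(2+h)H^2(p,q)$ [19].

**Fact A.2.** For any random variables $A,Z,V,V'$ and any law $Q_V$ determined by $V$,
$$I(A;Z\mid V)\le\mathbb E\,\mathrm{KL}(P_{Z\mid A,V,V'}\|Q_V).$$

**Fact A.3** [20]**.** Martingale differences $d_j$ satisfy $\mathbb E|\sum_jd_j|^\alpha\le2\sum_j\mathbb E|d_j|^\alpha$ for $1\le\alpha\le2$.

**Lemma A.1.** *Let $B$ be a uniform $b$-subset of a finite set. Let $f>0$ change by a factor of at most $e^{\epsilon_0}$ when one element of $B$ is replaced. Then, for $\alpha>1$ and every element $y$,*
$$\mathbb Ef(B)^\alpha\le e^{(\alpha-1)bc_\alpha}(\mathbb Ef(B))^\alpha,\qquad \mathbb E[f(B)\mid y\in B]\le e^{\epsilon_0}\mathbb Ef(B).$$

*Proof.* Suppose $Y$ takes values in $[a,ae^{\epsilon_0}]$. By convexity, for a given mean, $\mathbb EY^\alpha$ is largest when $Y$ takes only the two endpoint values. The definition of $c_\alpha$ then gives $\mathbb EY^\alpha\le e^{(\alpha-1)c_\alpha}(\mathbb EY)^\alpha$.

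Draw $B=\{y_1,\dots,y_b\}$ sequentially and let $Y_j=\mathbb E[f(B)\mid y_1,\dots,y_j]$. Transposing two possible values of $y_j$ matches their completions bijectively and changes $B$ in at most one element. So, given the past, $Y_j$ varies by a factor of at most $e^{\epsilon_0}$. Applying the previous bound $b$ times proves the first claim. The case $j=1$ proves the second. ∎

For a family of densities $(f_j)_{j\in U}$, let $M(U)$ be their uniform mixture, and put
$$W(U)=\int\frac{\sum_{j\in U}f_j^2}{\sum_{j\in U}f_j}.$$
For nonempty $U$ we have $1\le W(U)\le\int\max_jf_j$. Set $W(\emptyset)=0$, and let $M(\emptyset)$ be a fixed reference density.

**Lemma A.2.** *Suppose $U\neq\emptyset$ and all these densities, including the reference, have pairwise ratios at most $e^h$. Let $S$ contain each index independently with probability $\theta\le1/2$. Then*
$$\mathbb E\,\mathrm{KL}\big(M(U\setminus S)\,\|\,M(U\cap S)\big)\le\frac{8(2+h)W(U)}{\theta|U|}.$$

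*Proof.* Condition on $r=|U\cap S|$. If $r\ge1$, the variance bound for sampling without replacement gives $\mathbb E\chi^2(M(U\cap S)\|M(U))\le W(U)/r$. Since $H^2\le2$, for every $r\ge0$ we get
$$\mathbb E\big[H^2(M(U\cap S),M(U))\mid r\big]\le 2W(U)/(r+1).$$
Also $\mathbb E[1/(r+1)]\le1/(\theta|U|)$. The same bounds hold for $U\setminus S$, because $1-\theta\ge\theta$. The triangle inequality for $H$ and Fact A.1 finish the proof. ∎

**Lemma A.3.** *Let each output $Z_i$ determine a bit $s_i$ and a number $\zeta_i\in[-1,1]$. Under $Q$, let the $\zeta_i$ be independent, centered, and independent of $(s_i)$.*

*Under $P'$, let all the $s_i,\zeta_i$ be independent. Suppose $(\mathbb Es_i,\mathbb E\zeta_i)$ equals $(p_1,a)$ in $T$ steps and $(p_0,0)$ in the other $(m-1)T$ steps, where $a,p_1>0$. Put*
$$u=\frac{ap_1}{p_1+(m-1)p_0},\qquad G=\sum_is_i\Big(u\zeta_i-\frac{u^2}2\Big),\qquad\Gamma=\frac{Ta^2p_1^2}{2(p_1+(m-1)p_0)}.$$
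*Then $\mathbb E_Qe^G\le1$, $\mathbb E_{P'}G=\Gamma$ and $\mathrm{Var}_{P'}G\le5\Gamma$.*

*Proof.* The first claim is Hoeffding's lemma given $(s_i)$, and the second is a direct computation. Since $u\le1$, the variance is at most $(3u/2)^2\sum_i\mathbb Es_i=9\Gamma/2$. ∎

### A.1 Proof of Theorem 1

*Upper bound.* Fix $\Pi$ and the outputs of earlier epochs, and let $P,Q$ be the two laws of the next epoch. Proposition 1 applies with $\epsilon'=b\epsilon_0$. Given $C$, the two laws in that proposition have densities $2j/(C+1)$ and $2-2j/(C+1)$ with respect to $j\sim\mathrm{Bin}(C+1,1/2)$. By data processing,
$$\int\frac{(dP-dQ)^2}{dP+dQ}\le\mathbb E\frac2{C+1}\le2\rho .$$
The epoch is $\epsilon_0$-DP, so $r=dP/dQ$ lies in $[e^{-\epsilon_0},e^{\epsilon_0}]$. On this interval, $r^\lambda-1-\lambda(r-1)\lesssim(r-1)^2/(r+1)$. Hence $D^\lambda(P\|Q)\lesssim\rho$.

Composition over epochs gives the bound for every known split. Joint convexity of $\exp((\lambda-1)D^\lambda)$ gives it for a secret split.

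*Lower bound.* Use (4) in $\mathbb R^2$, and let $k=\min\{b-1,\lceil\log m/\epsilon_0\rceil\}$. The target has vector $(\epsilon_0/2)e_2$ under $P$ and vector $0$ under $Q$. Give $k$ marked records the vector $(\epsilon_0/2)e_1$, and all remaining records the vector $-(\epsilon_0/2)e_1$.

Let $\mathcal E$ be the event that all marked records share the target's block. For a known split we choose them so that $\mathcal E$ holds. For a secret split,
$$\mathbb P(\mathcal E)=\binom{b-1}k\Big/\binom{n-1}k\ge(2em)^{-k}.$$

On $\mathcal E$, the first coordinate of the target's block sum is a fixed number $\tau$, which exceeds that of every other block by $(k+\frac12)\epsilon_0$. Let $s_i$ indicate that the first coordinate of $Z_i$ exceeds $\tau$, and let $\zeta_i$ be the sign of its second coordinate.

Let $P'$ be $P$ conditioned on the orders and on a partition in $\mathcal E$. Lemma A.3 applies with $p_1=\frac12$, $p_0=\frac12e^{-(k+1/2)\epsilon_0}$ and $a=1-e^{-\epsilon_0/2}$. Thus $\Gamma\gtrsim T\rho$.

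With $t=(\lambda-1)/\lambda$, the inequalities of Jensen and Hölder give
$$\mathbb P(\mathcal E)e^{t\Gamma}\le\mathbb E_Pe^{tG}\le e^{tD^\lambda(P\|Q)}(\mathbb E_Qe^G)^t\le e^{tD^\lambda(P\|Q)}.$$
Since $k\log(2em)\lesssim\log^2m$, both lower bounds follow. ∎

### A.2 Proof of Theorem 2

Fix a dataset. At each step, write $f_B$ for the output density of the current randomizer on a $b$-set $B$ of indices. These densities have pairwise ratios at most $e^{b\epsilon_0}$. We use $f_{[b]}$ as the reference density.

**The observer.** An observer sees all outputs and the following additional information.

- Before each step it may ask questions of the form "is the $b$-set $B$ a block of $\Pi$?". Each question is determined by its view so far, and none is repeated.
- After an answer yes, $B$ is called *exposed*. The observer then receives one more bit, saying whether $B$ has been used in the current epoch.
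- Whenever an exposed block is drawn, its identity is announced before its output.

Blocks that are not exposed are *hidden*. There are at most $\binom nb$ questions in total, so all chain rules below are finite.

After the questions preceding step $i$, let $N_i$ be the number of blocks still unused in the epoch, and let $U_i$ be the set of hidden blocks among them. Define
$$X=\text{the number of blocks ever exposed},\qquad\Omega=\sum_{i=1}^{mT}\frac{\mathbb EW(U_i)}{N_i}.$$

**The assisted observer.** Let $S\subseteq\Pi$ contain each block independently with probability $\theta\le1/2$. Given $\Pi$, it is independent of the process and of the observer. The assisted observer is given $S$ at the start, sees everything the observer sees, and also has the blocks of $S$ announced. It has two properties.

**(a)** Given $\Pi$, $S$ and the entire past, each unused block that is exposed or in $S$ is announced with probability $1/N_i$. The assisted observer knows which blocks these are. So announcements contribute zero to the chain rule for mutual information. The same holds for the outputs of announced blocks.

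**(b)** No block is announced with conditional probability at most $|U_i|/N_i$. In that case $Z_i\sim M(U_i\setminus S)$, and the assisted observer can compute $M(U_i\cap S)$. By Fact A.2 and Lemma A.2, all outputs together contribute at most $8(2+b\epsilon_0)\Omega/\theta$ to its information about $\Pi$.

**Lemma A.4.** *Let $\gamma=T(e^{bc_\alpha}/m)^{1-1/\alpha}\le1/4$. There is an observer with*
$$\Omega\lesssim m\gamma\log m,\qquad\mathbb EX\lesssim mb\sqrt\gamma\,\log m .$$

*Proof.* Let $\mathcal N_k$ be the number of partitions of $kb$ indices into $k$ blocks of size $b$, with $\mathcal N_0=1$. Put
$$\pi_k=\mathcal N_{k-1}/\mathcal N_k=k\Big/\binom{kb}b .$$
When $k$ blocks are hidden, the observer asks about any unexposed $b$-set whose conditional probability $q$ of being a block exceeds $15\pi_k$. It updates its probabilities and repeats until there is no such set.

*Bound on $\Omega$.* Condition on the view when the questions stop, which determines the current randomizer. Let $\mu$ be uniform on the $b$-subsets of the $kb$ indices in hidden blocks. By Jensen's inequality and Lemma A.1, for every $z$,
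$$\mathbb E\max_{B\text{ hidden}}f_B(z)\le\big(15k\,\mathbb E_\mu f_B(z)^\alpha\big)^{1/\alpha}\le(15m)^{1/\alpha}e^{(1-1/\alpha)bc_\alpha}\,\mathbb E_\mu f_B(z).$$
Integrating over $z$ gives $\mathbb EW(U_i)\le15m\gamma/T$. Hence $\Omega\le15m\gamma(1+\log m)$.

*Bound on $X$.* Let $\mathcal I$ be the mutual information between $\Pi$ and the final view of the assisted observer. That view identifies $X$ blocks, so
$$\mathcal I\ge L:=\mathbb E\log\frac{\mathcal N_m}{\mathcal N_{m-X}}=\mathbb E\sum_{\text{answers yes}}\log\frac1{\pi_k},$$
where $k$ is the number of hidden blocks when the question is asked.

We now bound $\mathcal I$ from above by the chain rule.

- Given $S$, the remaining partition is uniform. So $S$ contributes at most $\theta m\log\binom nb\le\theta mb\log(em)$.
- An answer contributes at most its entropy given the unassisted view. This is at most $q\log(e/q)\le q\log(e/(15\pi_k))$. Since $q$ is the conditional probability of yes, all answers contribute at most $L-\log(15/e)\,\mathbb EX$.
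- The additional bits contribute at most $(\log2)\,\mathbb EX$.
- Announcements and outputs are covered by (a) and (b).

The term $L$ cancels. Since $\log(15/(2e))>1$, we obtain
$$\mathbb EX\le\theta mb\log(em)+8(2+b\epsilon_0)\Omega/\theta .$$
Take $\theta=\sqrt\gamma$. ∎

Let $\mathcal A(D)$ be the output law on a dataset $D$. Let $D^{y\to v}$ be $D$ with its $y$-th record replaced by $v$.

**Lemma A.5.** *For any observer of the process on $D$, and any record $v$,*
$$\frac1n\sum_{y=1}^n\mathrm{TV}\big(\mathcal A(D),\mathcal A(D^{y\to v})\big)\lesssim\sqrt{\frac{b\Omega+\mathbb EX}m}.$$

*Proof.* Choose a uniform member of each block $B$, and let $f'_B$ be the output density when that member's record is replaced by $v$. Let $\omega$ consist of $\Pi$ and these choices. Given $\omega$, consider three laws of the view, all with the same rule for asking questions:

- $P$, the law under $D$;
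- $P^B$, in which block $B$ always uses $f'_B$;
- $\tilde P^B$, in which $B$ uses $f'_B$ while hidden and $f_B$ once exposed.

By convexity, the left side of the lemma is at most $\frac1m\mathbb E\sum_B\mathrm{TV}(P,P^B)$. The last two laws agree on views in which $B$ is never exposed. Therefore
$$\mathrm{TV}(P,P^B)\le\mathrm{TV}(P,\tilde P^B)+P(B\text{ is exposed}).$$
By Pinsker's inequality, Jensen's inequality and $X\le m$, it suffices to show that
$$\mathbb E\sum_B\mathrm{KL}(P\|\tilde P^B)\lesssim b\Omega+\mathbb EX.\tag{5}$$

Fix an epoch $t$, and condition on $\omega$ and the earlier view. Let $V$ be the view during this epoch, with conditional laws $P_t$ and $\tilde P_t^B$. Put $p=e^{-\epsilon_0}/2$, and at each step write
$$f_B=pf'_B+(1-p)f''_B .$$
Both $f'_B$ and $f''_B$ are densities between $pf_B$ and $f_B/p$.

Draw independent bits $\xi_B\sim\mathrm{Bern}(p)$ for this epoch. Let a hidden block use $f'_B$ if $\xi_B=1$ and $f''_B$ otherwise. Exposed blocks use $f_B$. Then $V$ has law $P_t$, and given $\xi_B=1$ it has law $\tilde P_t^B$. The ratio of these laws lies in $[e^{-\epsilon_0},e^{\epsilon_0}]$, so Fact A.1 gives
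$$\mathrm{KL}(P_t\|\tilde P_t^B)\le(2+\epsilon_0)\,\mathrm{KL}(\tilde P_t^B\|P_t)\le\frac{2+\epsilon_0}p\,I(\xi_B;V).\tag{6}$$

Take a fresh sample $S$ with $\theta=1/2$, independent of $\xi$. Let $V^+$ be the assisted view of this epoch. Since the bits are independent,
$$\sum_BI(\xi_B;V)=2\,\mathbb E_S\sum_{B\notin S}I(\xi_B;V)\le2\,I(\xi_{S^c};V^+\mid S,\xi_S).\tag{7}$$

Expand the right side by the chain rule. Answers are determined by $\omega$ and contribute nothing. Each additional bit contributes at most $\log2$. Property (a) still holds, because the assisted observer knows the density used by every announced block.

Property (b) applies to the densities selected by $\xi$, since the mixture over $U_i\cap S$ can be computed from $\xi_S$. These densities have pairwise ratios at most $e^{b\epsilon_0}/p^2$, and their value of $W$ is at most $W(U_i)/p^3$. So output $i$ contributes $\lesssim b\,\mathbb EW(U_i)/N_i$.

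Finally, average over $\omega$ and over the earlier view under $P$, and sum over $t$. The chain rule for KL divergence, with (6) and (7), gives (5). ∎

**From an average record to every record.** Let $D=(x,x_2,\dots,x_n)$ and $D'=(x',x_2,\dots,x_n)$. With a secret split, $\mathcal A$ depends only on the multiset of records. For $y\ge2$, the datasets $D^{y\to x'}$ and $(D')^{y\to x}$ are the same multiset. Hence
$$\mathrm{TV}(\mathcal A(D),\mathcal A(D'))\le\mathrm{TV}\big(\mathcal A(D),\mathcal A(D^{y\to x'})\big)+\mathrm{TV}\big(\mathcal A(D'),\mathcal A((D')^{y\to x})\big).\tag{8}$$
This also holds trivially for $y=1$. Average over $y$, and apply Lemmas A.4 and A.5 to both datasets. This proves (2) when $\gamma\le1/4$. For $\gamma>1/4$, (2) is trivial.

**The non-adaptive case.** Use the observer who asks nothing, so that $X=0$. Then $U_i$ consists of $N=N_i$ disjoint uniform $b$-sets $B_1,\dots,B_N$, independent of the randomizer.

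Fix $z$ and put $F_j=f_{B_j}(z)/\mathbb Ef_{B_j}(z)$. Let $s=\alpha-1$, $A=e^{bc_\alpha}$ and $r=\lceil N/(4be^{\epsilon_0})\rceil$. Lemma A.1 gives $\mathbb EF_j^\alpha\le A^s$.

For $j\le r$, the block $B_j$ is conditionally uniform among the $b$-sets avoiding at most $m/(4e^{\epsilon_0})$ indices. Each index lies in a uniform $b$-set with probability $1/m$. A union bound and the second part of Lemma A.1 give
$$\mathbb E[F_j\mid B_1,\dots,B_{j-1}]\ge1-\frac m{4e^{\epsilon_0}}\cdot\frac{e^{\epsilon_0}}m=\frac34 .$$
By Fact A.3 and Markov's inequality,
$$\mathbb P\Big(\sum_{j\le N}F_j<r/4\Big)\le8rA^s(2/r)^\alpha\le32(A/r)^s .$$

The ratio $\sum F_j^2/\sum F_j$ is at most $\sum F_j$, and also at most $\sum F_j^\alpha/(\sum F_j)^s$. Using the first bound on this event and the second off it,
$$\mathbb E\frac{\sum F_j^2}{\sum F_j}\le8r(A/r)^s+N(4A/r)^s\lesssim b\,m^{1-s}A^s .$$
Multiply by $\mathbb Ef_{B_1}(z)$, integrate over $z$, and sum over steps with weights $1/N_i$. This gives $\Omega\lesssim bmT(A/m)^s\log m$. Lemma A.5 and (8) now prove (3). ∎

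### A.3 Proof of Theorem 3

**The randomizer.** Let $P_0\ne P_1$ be laws for which $\ell=\log(dP_1/dP_0)$ takes values in an interval of length $\epsilon_0$. This interval necessarily contains $0$.

The records are $0,1,\dots,n$. The randomizer outputs independent coordinates $z_0,\dots,z_n$, where $z_y\sim P_1$ if $y$ occurs in the block and $z_y\sim P_0$ otherwise. Replacing a record switches at most one coordinate in each direction, so the randomizer is $\epsilon_0$-DP.

Let $P$ and $Q$ correspond to the datasets $(1,2,\dots,n)$ and $(0,2,\dots,n)$.

**The test.** Put $k=b-1$. At each step let
$$\zeta=\mathbf 1\{\ell(z_1)>0\}-P_0(\ell>0),$$
whose mean under $P_1$ is $a=\mathrm{TV}(P_0,P_1)$. For a constant $\tau$ chosen below, and for each $k$-set $Y\subseteq\{2,\dots,n\}$, define the bit
$$s^Y=\mathbf 1\Big\{\Big|\sum_{y\in Y}\ell(z_y)-k\tau\Big|\le k^{2/3}\Big\}.$$
Let $p_0,p_1$ be its means under $P_0^{\otimes k},P_1^{\otimes k}$, and let $G_Y$ be the statistic of Lemma A.3.

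Under $Q$, coordinate $1$ is independent noise. Markov's inequality and a union bound give
$$Q\big(\max_YG_Y\ge\Gamma/2\big)\le n^ke^{-\Gamma/2}.$$
Under $P$, condition on the partition and the orders, and take $Y$ to be the other members of the target's block. Chebyshev's inequality gives
$$P\big(\max_YG_Y\ge\Gamma/2\big)\ge1-20/\Gamma .$$
Thus $\mathrm{TV}(P,Q)\to1$ provided that $\Gamma\ge4k\log n$. Here $k\log n=O(\log^2m)$.

**Above the threshold.** Suppose $\beta\,\mathrm{KL}(P_1\|P_0)>1$, and take $\tau=\mathrm{KL}(P_1\|P_0)$. Then $p_1\to1$ and $mp_0\le me^{-k\tau+o(k)}\to0$. Hence $\Gamma\sim Ta^2/2$, and $O(\log^2m)$ epochs suffice. When $\beta c_1>1$, use the Bernoulli pair attaining $c_1$.

**The general exponent.** Let $\bar\Lambda(t)=tc_{1+t}$, and let $t_*$ maximize $t-\beta\bar\Lambda(t)$ on $[0,1]$. The maximum is $E_+(\beta)$. Use the Bernoulli pair attaining $c_{1+t_*}$, and put $\Lambda(t)=\log\mathbb E_{P_1}e^{t\ell}$.

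Then $\Lambda\le\bar\Lambda$ on $[0,\infty)$, with equality at $t_*$. Their derivatives also agree at $t_*$. For $t_*>0$ this follows from the differentiability of (1), and for $t_*=0$ both right derivatives equal $c_1$. Let $\tau$ be this common derivative. The optimality condition for $t_*$ is
$$(1-\beta\tau)_+=t_*(1-\beta\tau).$$

Under the tilted law $e^{t_*\ell-\Lambda(t_*)}dP_1$, the variable $\ell$ has mean $\tau$. So under its $k$-fold product, $s^Y=1$ with probability tending to one. Changing measure gives
$$p_1=e^{k(\Lambda(t_*)-t_*\tau)+o(k)},\qquad p_0=p_1e^{-k\tau+o(k)}.$$
Therefore
$$\Gamma=T\,m^{\beta\Lambda(t_*)-\beta t_*\tau-(1-\beta\tau)_++o(1)}=T\,m^{-E_+(\beta)+o(1)}.$$
If $T\ge m^{E_+(\beta)+\eta}$, this exceeds $4k\log n$ for large $m$. ∎
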